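# Orthogonal Integer Knapsack: exponential inapproximability and an approximation scheme with augmentation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $d$-dimensional orthogonal integer knapsack asks for a most profitable packing of axis-parallel boxes into one container. Boxes may not be rotated, and every box type is available in unlimited supply. Adjiashvili, Bosio and Weismantel obtained this problem by extending a trivial problem over time $d$ times, and derived an $\alpha^{d-1}(1+\epsilon)$-approximation algorithm, where $\alpha\approx 1.691$.

Our main result is that an exponential ratio is unavoidable unless P = NP. There is a constant $c>0$ such that, in every sufficiently large fixed dimension $d$, the problem is NP-hard to approximate within $2^{cd}$. This holds for unit profits, and also when profit equals volume. To the best of our knowledge, not even an approximation scheme had been ruled out in any fixed dimension.

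We also show that the hardness is caused by exact fit. If every side of the container may be enlarged by a factor $1+\epsilon$, then for fixed $d$ and $\epsilon$ a $1-\epsilon$ fraction of the optimum can be obtained with a linear number of arithmetic operations.

## 1 Introduction

Many packing problems arise by adding a temporal dimension to a simpler problem. Adjiashvili, Bosio and Weismantel [1] showed that, for independence systems, one such extension costs at most a factor $\alpha\approx1.691$ in the approximation guarantee. Extending the uniform matroid of rank one gives the integer knapsack, and extending it $d$ times gives its $d$-dimensional geometric version. In their analysis the losses multiply, and the resulting guarantee is $\alpha^{d-1}(1+\epsilon)$. This paper asks whether the losses have to multiply.

Let $[n]=\{1,\dots,n\}$. An instance of the *$d$-dimensional orthogonal integer knapsack* consists of a container with integer sides $T_1,\dots,T_d$ and a finite set $A$ of *types*. Type $a$ has sides $\tau_{a,i}\in[T_i]$ and a profit $p_a\geqslant0$. A *box* is a translated copy of a type inside the container, and a *packing* is a set of boxes with disjoint interiors. Each type may be used any number of times. The goal is a packing of maximum total profit, and we denote this maximum by $\mathrm{Opt}$. The dimension $d$ is always fixed, so the degree of a polynomial running time may depend on it.

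Our main result is the following.

**Theorem 1.** *There are constants $c>0$ and $d_0$ such that, for every fixed $d\geqslant d_0$, the $d$-dimensional orthogonal integer knapsack is NP-hard to approximate within a factor $2^{cd}$. This holds with polynomially bounded sides, both for unit profits and for profits equal to volumes.*

The constant $c$ given by the proof is very small, and $d_0$ is very large. Together with the algorithm of [1], the theorem determines the order of growth of the best ratio.

**Corollary 1.** *Unless P = NP, the best polynomial time approximation ratio for the $d$-dimensional orthogonal integer knapsack is $2^{\Theta(d)}$ as $d\to\infty$.*

Packings in our instances have polynomially many boxes. Theorem 1 therefore also holds for the binary version, in which every item can be used once: it suffices to list enough copies of each type.

The unlimited supply is the first obstacle to proving such a result. Hardness proofs for packing in fixed dimension typically encode a combinatorial problem in the question of which items are used where. With unlimited supply, a packing can simply repeat its best part. Our second result shows how far this repetition goes.

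**Theorem 2.** *For fixed $d$ and $\epsilon\in(0,1)$, one can compute with $O(|A|)$ arithmetic operations a packing of profit at least $(1-\epsilon)\mathrm{Opt}$ into the container with sides $(1+\epsilon)T_i$. Here $\mathrm{Opt}$ refers to the original container. The packing is described by a constant number of regions, each filled with a grid of copies of one type.*

The two theorems combine into a statement about the number of sides that cannot be enlarged.

**Corollary 2.** *Fix $0\leqslant k\leqslant d$ and $\epsilon\in(0,1)$. Suppose that $k$ sides of the container are rigid, and that the others may be enlarged by a factor $1+\epsilon$. Then profit $(1-\epsilon)2^{-k}\mathrm{Opt}$ can be obtained in polynomial time. For $k\geqslant d_0$, obtaining profit $2^{-ck}\mathrm{Opt}$ is NP-hard.*

The proof of Theorem 1 rests on two constructions. The first is a *ruler*: an instance of constant dimension in which every good packing must use a constant fraction of arbitrarily many types. A ruler replaces limited supply by geometry. The second construction multiplies the approximation gap by two at the cost of a constant number of additional axes. A plain product of instances is not known to do this, because boxes that conflict in one factor may be separated in another. We make such accidental separations one-directional, and then use a rank argument to find boxes that avoid all of them.

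Section 2 discusses earlier work. Section 3 proves Theorem 2 and Corollary 2, and then derives Theorem 1 from three claims, whose proofs are in the appendices. Section 4 lists open questions.

## 2 Related Work

Geometric knapsack problems with unlimited supply go back to Gilmore and Gomory [14], who used them to generate cutting patterns. In one dimension, repeating the type with the best total value gives an $\alpha$-approximation [17]. The over-time framework of [1], developed further in [2], generalizes this rule. Our algorithm for Theorem 2 applies the same rule in each of constantly many regions.

Most other work concerns limited supply. Caprara [9] gave an asymptotic ratio arbitrarily close to $\alpha^{d-1}$ for geometric bin packing, and Sharma [20] gave a ratio arbitrarily close to $3^d$ for the binary geometric knapsack. Approximation schemes are known in every fixed dimension for hypercubes [15] and for the non-geometric vector knapsack [13]. In the plane they are known for bounded profit densities [4] and with resource augmentation [16]. The step of discarding medium sizes in our proof of Theorem 2 is standard in this literature; see for example [5].

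On the negative side, two-dimensional bin packing has no asymptotic approximation scheme [5], and the three-dimensional binary knapsack has no approximation scheme [10], unless P = NP. These reductions use limited supply. Ray and Sandeep [18] proved that geometric bin packing is hard to approximate within $d^{1-\epsilon}$ when $d$ is part of the input, unless NP = ZPP. They give each vertex of a graph a private axis on which its box is short. We use the same device for the vertices of a constant-size tournament. Products of boxes with prescribed positions were used by Tomon [21] to construct intersection graphs with small independence number.

Our rank argument is Blokhuis's proof [7] of the bound of Calderbank, Frankl, Graham, Li and Shepp [8] on the Sperner capacity of the cyclic triangle. The computational starting point is Label Cover [3, 11, 19], encoded with the long code [6]. The weightings that certify our ruler are related to the conservative scales of Fekete and Schepers [12]. Unlike those scales, they distinguish different positions of the same type.

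## 3 Results

We treat boxes as half-open, so that the boxes of a packing are disjoint. Two boxes intersect if and only if their sides intersect on every axis. A side is *full* if it is as long as the corresponding side of the container.

### 3.1 Approximation with an enlarged container

Scale the axes so that the container is the unit cube. Given a grid, a *region* is a box that is a union of grid cubes.

**Algorithm 1** Grid Repeat

1. Set $\rho\leftarrow\lceil d/\epsilon\rceil$.
2. For each $i\in[\rho]$, cut the cube of side $1+1/\rho$ into $\rho^{2i}$ equal slabs along every axis.
3. Give a region with sides $r_1,\dots,r_d$ the value $\max_{a\in A}p_a\prod_j\lfloor r_j/\tau_{a,j}\rfloor$.
4. Enumerate the families of disjoint regions in each grid. Return a family of maximum total value, with each region filled by its best type.

*Proof of Theorem 2.* The numbers of grids, regions and families depend only on $d$ and $\epsilon$, which gives the running time.

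Fix an optimal packing. The intervals $(\rho^{-2i-1},\rho^{-2i+1})$, $i\in[\rho]$, are disjoint, and a box has $d$ sides. Hence, for some $i$, the boxes with a side length in the $i$-th interval have total profit at most $(d/\rho)\mathrm{Opt}\leqslant\epsilon\,\mathrm{Opt}$. Discard them and let $\eta=\rho^{-2i}$.

Choose $u\in[0,\eta)^d$ uniformly, and consider the points $u+\eta z$ for $z\in\{0,\dots,1/\eta-1\}^d$. Associate the point indexed by $z$ with the cube indexed by $z$ in the $i$-th grid. This cube has side $\eta'=(1+1/\rho)\eta$. The points inside a remaining box define a possibly empty region, and different boxes define disjoint regions.

Consider a side of length $\tau$ of a remaining box.

- If $\tau\geqslant\rho\eta$, it contains at least $\lfloor\tau/\eta\rfloor$ coordinates of the shifted points, and $\lfloor\tau/\eta\rfloor\eta'\geqslant\tau$.
- If $\tau\leqslant\eta/\rho$, it contains such a coordinate with probability $\tau/\eta$. In that case $\lfloor\eta'/\tau\rfloor\geqslant\eta/\tau$ copies fit along this axis.

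The axes are independent, so the expected number of copies of a box that fit into its region is at least one. Some family of regions therefore has value at least $(1-\epsilon)\mathrm{Opt}$. □

*Proof of Corollary 2.* Delete the rigid axes, say the first $k$, and give type $a$ the profit $p_a\prod_{i\leqslant k}\lfloor T_i/\tau_{a,i}\rfloor$. Take the cross-section of an optimal packing at a uniformly random point of the rigid axes. This is a packing of the new instance. Its expected profit is at least $2^{-k}\mathrm{Opt}$, because $(\tau/T)\lfloor T/\tau\rfloor\geqslant1/2$. Apply Theorem 2, or choose the best type if $k=d$. Then repeat each box along the rigid axes, as in [1].

For the lower bound, extend a $k$-dimensional instance by $d-k$ axes on which all types are full. After enlargement by a factor less than two, any two boxes still intersect on these axes. □

### 3.2 Hardness of approximation

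Rounding down the coordinates of all lower corners preserves a packing, since all sides are integers. From now on we identify the container with its set of *cells* $[T_1]\times\dots\times[T_d]$, and a box with a product of integer intervals.

A *weighting* $y$ is a nonnegative function on the cells. We write $|y|$ for its total and $y(R)$ for its sum over a box $R$. A packing in which every box has weight at least one has at most $|y|$ boxes.

**Theorem 1.** *There are constants $c>0$ and $d_0$ such that, for every fixed $d\geqslant d_0$, the $d$-dimensional orthogonal integer knapsack is NP-hard to approximate within a factor $2^{cd}$. This holds with polynomially bounded sides, both for unit profits and for profits equal to volumes.*

*Proof.* We use three claims. The first provides the ruler.

**Claim 1.** *For every $\delta\in(0,1)$ there are integers $D$ and $h$ with the following property. Given $N$, one can construct in time polynomial in $N$ types $b(\varphi,\lambda)$, for $\varphi\in[h]$ and $\lambda\in[N]$, in the container $[20N]^D$ such that:*

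*(a) there is a packing with one copy of each of the $hN$ types;*

*(b) there are weightings $y_0,y_1,\dots,y_N$, with $|y_0|\leqslant\delta hN$ and $|y_\lambda|\leqslant10h$ for $\lambda\in[N]$, such that every box $R$ of type $b(\varphi,\lambda)$ satisfies $y_0(R)+y_\lambda(R)\geqslant1$;*

*(c) every type has one side of length $1$, and its other sides have length at least $4N$.*

Different types are allowed to have the same sides. By (b), a packing that uses at most $\delta N$ indices $\lambda$ has at most $11\delta hN$ boxes, however often it repeats them.

The second claim provides the hard problem. A *constraint system* with a finite set $\Phi$ of *slots* consists of a set $X$ of Boolean variables and a set $[N]$ of *questions*. Question $q$ names a variable $x_s(q)$ for every slot $s$, and has a set $\mathcal A(q)\subseteq\{0,1\}^\Phi$ of *answers*. We require that, for every $s$, the variable $x_s(q)$ is uniform in $X$ when $q$ is uniform. A *literal* is a pair in $X\times\{0,1\}$.

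**Claim 2.** *For every $\delta\in(0,1)$ there is an integer $m$ such that, for every fixed $\Phi$ with $|\Phi|\geqslant m$, it is NP-hard to distinguish the following two cases.*

*(Yes) Some assignment of $X$ induces an answer in $\mathcal A(q)$ for every question $q$.*

*(No) For any distinct slots $s_1,\dots,s_m$ and any sets $L_1,\dots,L_m$ of at least $\delta|X|$ literals each, fewer than $\delta N$ questions $q$ have an answer $a$ with $(x_{s_i}(q),a(s_i))\notin L_i$ for all $i\in[m]$.*

The third claim is combinatorial. For $x,x'\in\mathbb Z_3^n$, write $x\Rightarrow x'$ if $x'-x\in\{0,1\}^n$. We use the same notation for strings over $\mathbb Z_3^k$, by concatenating their symbols.

**Claim 3.** *(a) If $Y\subseteq\mathbb Z_3^n$ is linearly ordered and $|Y|>2^n$, then there are $x>x'$ in $Y$ with $x\Rightarrow x'$.*

*(b) Order $\Phi=\mathbb Z_3^k$ linearly and $\Phi^n$ lexicographically. If $Y\subseteq\Phi^n$ and $|Y|>(em2^k)^n$, then there are $g,f^1,\dots,f^m\in Y$ and $j\in[n]$ with the following properties. Each $f^i$ satisfies $f^i>g$ and $f^i\Rightarrow g$, and first differs from $g$ in position $j$. The symbols $f^1_j,\dots,f^m_j$ are distinct.*

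**Constants.** Let $r=176$ and $\delta=(4r)^{-16}$. Take $D,h$ from Claim 1 and $m$ from Claim 2. Choose $k$, and then $k'$, such that
$$
(3^{3/4}/2)^k>8r,\qquad (3/2)^{k'}>em\Lambda,\qquad\text{where } P=3^k,\quad \Lambda=(8rP^2)^8. \tag{1}
$$
This is possible because $3^{3/4}>2$. Let $\Xi=\mathbb Z_3^k$, $\Phi=\mathbb Z_3^{k'}$ and $F=|\Phi|$, and fix a linear order on $\Phi$. All these constants are absolute.

For distinct symbols $s,s'$ of $\Xi$, or of $\Phi$, write $s\to s'$ if the first nonzero entry of $s'-s$ is $1$. Exactly one of $s\to s'$ and $s'\to s$ holds. For distinct symbols, $s\Rightarrow s'$ implies $s\to s'$.

Fix an integer $t\geqslant1$ and a constraint system with slots $\Phi$. Let
$$d_1=2F+P+PD,\qquad V=(FPhN)^t.$$
We construct an instance of dimension $td_1$ that has a packing of $V$ boxes in the Yes case. In the No case, all its packings have fewer than $2^{-t}V$ boxes.

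**Comparison axes.** Identify the literals with the numbers $1,\dots,M$, where $M=2|X|$, and let $B=MF^t+2$. A *comparison axis* has length $6B$. For $v\in[B-1]$, a *short side of value $v$* has length $2B+v$, and a *long side of value $v$* has length $4B+1-v$. The following facts are immediate.

- A short side of value $v$ and a long side of value $v'$ always intersect if $v\geqslant v'$. If $v<v'$, they are disjoint when placed at opposite ends of the axis.
- Two long sides always intersect.
- A short side always contains the coordinate $2B$ or the coordinate $4B$.

**The instance.** For every *level* $l\in[t]$, the container has the following axes:

- two comparison axes for every $s\in\Phi$, called the *family axes* of $(l,s)$;
- one comparison axis for every $s\in\Xi$, called the *location axis* of $(l,s)$;
- $D$ axes of length $20N$ for every $s\in\Xi$, called the *ruler* $(l,s)$.

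A type is specified by a *family vector* $f\in\Phi^t$, a *location vector* $J\in\Xi^t$, and a triple $(\varphi_l,q_l,a_l)$ for every level, with $\varphi_l\in[h]$, $q_l\in[N]$ and $a_l\in\mathcal A(q_l)$. At level $l$, its *pointer* to slot $s$ and its *key* are the literals
$$
\pi_l(s)=\big(x_s(q_l),\,a_l(s)\big),\qquad \kappa_l=\big(x_{f_l}(q_l),\,1-a_l(f_l)\big).
$$

Let $\theta(f)\in[F^t]$ be the lexicographic rank of $f$. Let $\theta_l(f)$ be the number of strings in $\Phi^{l-1}$ that are smaller than $(f_1,\dots,f_{l-1})$. For a literal $\omega\in[M]$, define the pair of values
$$
E_l(f,\omega)=\big(M\theta_l(f)+\omega,\ \ M\theta_l(f)+M+1-\omega\big).
$$
The type has the following sides.

- On the family axes of $(l,s)$, it is short with values $E_l(f,\kappa_l)$ if $s=f_l$. It is long with values $E_l(f,\pi_l(s))$ if $s\to f_l$, and it is full otherwise.
- On the location axis of $(l,s)$, it is short with value $\theta(f)$ if $s=J_l$. It is long with value $\theta(f)+1$ if $s\to J_l$, and it is full otherwise.
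- In the ruler $(l,s)$, it has the sides of $b(\varphi_l,q_l)$ if $s=J_l$, and it is full otherwise.

For fixed $t$, the construction takes polynomial time and all sides are polynomially bounded.

**The Yes case.** Fix a satisfying assignment, and take one copy of each of the $V$ types whose answers it induces. All their pointers are true literals, and all their keys are false literals. Put short sides at the lower end of their axes and long sides at the upper end. In the rulers, use the positions of Claim 1(a).

Consider two of these boxes, with vectors $(f,J)$ and $(g,J')$.

- Suppose that $f\neq g$. Let $l$ be the first level at which they differ, say with $f_l\to g_l$. Then $\theta_l(f)=\theta_l(g)$, and the key of the first box differs from the pointer of the second box to slot $f_l$. One of the two family axes of $(l,f_l)$ therefore separates the boxes.
- Suppose that $f=g$ and $J\neq J'$, say with $J_l\to J'_l$. Then the location axis of $(l,J_l)$ separates them.
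- Otherwise, they differ in some pair $(\varphi_l,q_l)$, and they are disjoint in the ruler $(l,J_l)$.

Hence the $V$ boxes form a packing.

**The No case.** Suppose that some packing has at least $2^{-t}V$ boxes. We derive a contradiction in four steps.

*Step 1: aligning the short sides.* A box has three short sides at each level. For each of them, record a coordinate in $\{2B,4B\}$ that it contains. Let $I$ be a largest set of boxes with the same record, and let $W=11hN$. There are $8^t$ possible records, so
$$
|I|\geqslant(FPhN/16)^t=(FPW/r)^t. \tag{2}
$$
Two boxes of $I$ with the same symbol $f_l$ intersect on all family axes of level $l$. Likewise, two boxes with the same $J_l$ intersect on all location axes of level $l$.

*Step 2: finding many different questions.* Let $y$ be the weighting $y_0+y_1+\dots+y_N$, increased arbitrarily so that $|y|=W$. In each ruler $(l,s)$, independently choose a random cell $z_{l,s}$ with distribution $y/W$.

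For $S\subseteq[t]$, the *fiber* $I(f,J,S)$ consists of the boxes of $I$ with vectors $(f,J)$ whose projection to the ruler $(l,J_l)$ contains $z_{l,J_l}$ for every $l\in S$. A level $l\notin S$ is *poor* for this fiber if the set $Q_l$ of questions occurring in the fiber at level $l$ has size less than $\delta N$.

The boxes of a fiber intersect on all axes outside the rulers $(l,J_l)$ with $l\notin S$. Their projections to the product of these rulers are therefore disjoint. Use the weighting $y_0+\sum_{\lambda\in Q_l}y_\lambda$ in the ruler $(l,J_l)$, and take the product of these weightings. Every projection has weight at least one. If the fiber has $\beta$ poor levels, it follows that
$$
|I(f,J,S)|\leqslant\prod_{l\notin S}\big(\delta hN+10h|Q_l|\big)\leqslant\delta^\beta\,W^{t-|S|}. \tag{3}
$$

Call $(f,J)$ *rich* if, for every $S\subseteq[t]$, the fiber $I(f,J,S)$ has fewer than $t/16$ poor levels. We show that many pairs are rich.

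Fix $(f,J)$. For a box $R$ with these vectors, let $R_l$ be its projection to the ruler $(l,J_l)$. Define
$$
Z=\sum_{R\in I(f,J,[t])}\ \prod_{l=1}^t\frac1{y(R_l)}.
$$
The sum has at most one term, and $y(R_l)\geqslant1$. Hence $0\leqslant Z\leqslant1$. Also, $\mathbb E Z=|I(f,J,\emptyset)|/W^t$.

The cells chosen at the levels of $S$ determine the fiber $I(f,J,S)$. Conditioned on these cells, the expectation of $Z$ is at most $|I(f,J,S)|/W^{t-|S|}$. By (3), the outcomes in which this fiber has at least $t/16$ poor levels contribute at most $\delta^{t/16}=(4r)^{-t}$ to $\mathbb EZ$. Summing over the $2^t$ sets $S$ gives
$$
\Pr[(f,J)\text{ is rich}]\geqslant\frac{|I(f,J,\emptyset)|}{W^t}-(2r)^{-t}.
$$
By (2), the expected number of rich pairs is at least
$$(FP)^t\big(r^{-t}-(2r)^{-t}\big)\geqslant\big(FP/(2r)\big)^t.$$
Fix cells for which there are at least this many rich pairs.

*Step 3: choosing two location vectors.* Call $f$ *popular* if $(f,J)$ is rich for at least $(P/(4r))^t$ vectors $J$. The number of popular vectors is at least
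$$F^t\big((2r)^{-t}-(4r)^{-t}\big)\geqslant\big(F/(4r)\big)^t.$$

Let $f$ be popular. At most $2^tP^{t/4}$ location vectors differ from a given one in at most $t/4$ levels. Among the vectors $J$ for which $(f,J)$ is rich, we can therefore greedily select at least $(P^{3/4}/(8r))^t$ that pairwise differ in more than $t/4$ levels. By (1), this number exceeds $2^{kt}$. Claim 3(a) gives two distinct selected vectors with $J\Rightarrow J'$.

Let $S=\{l:J_l=J'_l\}$. Let $G$ be the set of levels outside $S$ that are poor for neither $I(f,J,S)$ nor $I(f,J',S)$. By richness,
$$|G|>t/4-2\cdot t/16=t/8.$$

There are at most $(2P^2)^t$ triples $(J,J',G)$. Fix one that is obtained for at least an $(8rP^2)^{-t}$ fraction of all $f\in\Phi^t$. By averaging, we can also fix the symbols of $f$ outside $G$ without decreasing this fraction. We are left with a set $Y$ of family vectors, which we regard as a subset of $\Phi^G$. By (1),
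$$
|Y|\geqslant(8rP^2)^{-t}F^{|G|}\geqslant(F/\Lambda)^{|G|}>(em2^{k'})^{|G|}.
$$

*Step 4: the contradiction.* Apply Claim 3(b) to $Y$, obtaining $g,f^1,\dots,f^m$ and $j\in G$. The vectors of $Y$ agree outside $G$, so the conclusions of the claim also hold for them as elements of $\Phi^t$.

Let $f$ be one of the vectors $f^i$. Take any $R\in I(f,J,S)$ and $R'\in I(g,J',S)$. We check that these boxes intersect on all axes other than the two family axes of $(j,f_j)$.

- *Rulers.* For $l\in S$, both boxes contain $z_{l,J_l}$ in the ruler $(l,J_l)$. In every other ruler, at least one of them is full.
- *Location axes.* Levels in $S$ are covered by Step 1. For $l\notin S$ we have $J_l\to J'_l$. On the axis of $(l,J_l)$, the box $R$ is short with value $\theta(f)$, and $R'$ is long with value $\theta(g)+1\leqslant\theta(f)$. On the axis of $(l,J'_l)$, the box $R$ is full. On the remaining axes, neither box is short.
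- *Family axes.* Levels with $f_l=g_l$ are covered by Step 1. At any other level we have $f_l\to g_l$. As in the previous case, only the axes of $(l,f_l)$ can separate the boxes. If $l>j$, then $\theta_l(f)>\theta_l(g)$. On both axes the value of the short side of $R$ then exceeds the value of the long side of $R'$.

The boxes $R$ and $R'$ are distinct members of a packing, so they are disjoint on a family axis of $(j,f_j)$. Since $\theta_j(f)=\theta_j(g)$, the key of $R$ at level $j$ differs from the pointer of $R'$ to slot $f_j$ at that level.

Let $s_i=f^i_j$, and let $L_i$ be the set of keys at level $j$ in $I(f^i,J,S)$. As $j\in G$, at least $\delta N$ questions occur at that level of the fiber. They name at least $\delta|X|$ variables in slot $s_i$, by uniformity. Hence $|L_i|\geqslant\delta|X|$.

At least $\delta N$ questions also occur at level $j$ in $I(g,J',S)$. We have shown that each of them has an answer whose literal in slot $s_i$ lies outside $L_i$, for every $i\in[m]$. This contradicts the No case of Claim 2.

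**Profits and dimension.** For unit profits we have obtained a gap of $2^t$ in dimension $td_1$.

Now let profit equal volume. By Claim 1(c), every type has exactly $t$ sides of length $1$, all on axes of length $20N$. Every other side has at least one fifth of the length of its axis. The volumes of any two types therefore differ by a factor of at most $5^{td_1}<(3/2)^{4td_1}$.

Add $4td_1$ axes of length $3$, and give each type sides of length $2$ or $3$ on them. Choose these sides so that all volumes lie within a factor $3/2$ of each other. Any two boxes intersect on the new axes, so the multisets of types that can be packed do not change. The gap in total volume is at least $2^{t-1}$.

Finally, given $d\geqslant d_0=20d_1$, take $t=\lfloor d/(5d_1)\rfloor$ and make all types full on any remaining axes. Then $t-1\geqslant d/(10d_1)$, and the theorem holds with $c=1/(10d_1)$. □

## 4 Conclusion and Future Work

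Repeated extension over time turns a trivial problem into one whose approximation ratio is exponential in the number of extensions, unless P = NP. The algorithm of [1] for the orthogonal integer knapsack is therefore optimal up to the base of the exponential. In fixed dimension, any fixed enlargement of all sides of the container makes an approximation scheme possible. Three questions remain open here.

**The base of the exponential.** Our lower bound has a base barely above one. It would be interesting to determine the best base achievable in polynomial time.

**Small dimensions.** The ruler needs many axes. We do not know the smallest dimension in which the problem has no approximation scheme. Dimension three is the most relevant case for applications.

**Vanishing augmentation.** Theorem 2 treats constant $\epsilon$. When $\epsilon<1/\max_iT_i$, enlarging the container has no effect, so Theorem 1 applies for some inverse polynomial $\epsilon$. The location of the transition between these two regimes is unknown.

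# Appendices

## A Complexity proofs

A *Label Cover* instance consists of a biregular bipartite graph with sides $U$ and $U'$, alphabets $\Sigma$ and $\Sigma'$, and a map $\pi_{uv}:\Sigma\to\Sigma'$ for every edge. A labeling satisfies the edge $uv$ if $\pi_{uv}$ maps the label of $u$ to the label of $v$.

We use the following theorem [3, 11, 19]. For every $\gamma>0$ there are fixed alphabets for which it is NP-hard to distinguish instances in which all edges can be satisfied from instances in which at most a $\gamma$ fraction can be satisfied.

*Proof of Claim 2.* Let $\gamma=\delta^2/16$ and $n=\lceil128/\delta^3\rceil$. Choose $m$ such that
$$|\Sigma|^ne^{-m\delta/8}<\delta/2.$$
This choice does not depend on $\Phi$.

The variables are the pairs $(v,\chi)$ with $v\in U'$ and $\chi:\Sigma'\to\{0,1\}$. A question is an outcome of the following experiment. First choose $u_1,\dots,u_n\in U$ uniformly and independently. Then, independently for each slot $s$, choose a uniform index $i_s\in[n]$, a uniform neighbor $v_s$ of $u_{i_s}$, and a uniform function $\chi_s$. Set $x_s(q)=(v_s,\chi_s)$.

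By biregularity, all outcomes are equally likely and every $x_s(q)$ is uniform. There are polynomially many outcomes. The answers to $q$ are the vectors
$$
a(s)=\chi_s\big(\pi_{u_{i_s}v_s}(\ell_{i_s})\big),\qquad s\in\Phi,
$$
obtained from all choices $(\ell_1,\dots,\ell_n)\in\Sigma^n$.

If a labeling satisfies all edges, assign to $(v,\chi)$ the value of $\chi$ at the label of $v$. This gives the Yes case.

Suppose now that no labeling satisfies more than a $\gamma$ fraction of the edges. Fix slots $s_1,\dots,s_m$ and sets $L_1,\dots,L_m$ as in the claim. Let $\psi(v,\chi,b)$ be the fraction of these sets that contain the literal $((v,\chi),b)$. The average of $\psi$ over all literals is at least $\delta/2$. Define
$$
p(u,\ell)=\mathbb E_{v,\chi}\,\psi\big(v,\chi,\chi(\pi_{uv}(\ell))\big),\qquad p(u)=\min_{\ell\in\Sigma} p(u,\ell),
$$
where $v$ is a uniform neighbor of $u$. Let $\ell_u$ attain the minimum.

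We first bound the average of $p(u)$. Write $\psi(v,\chi,b)=\psi_0(v,\chi)+(-1)^b\psi_1(v,\chi)$, so that $|\psi_1|\leqslant1$. For $\sigma\in\Sigma'$, put
$$
c_v(\sigma)=\mathbb E_\chi\,(-1)^{\chi(\sigma)}\psi_1(v,\chi).
$$
The functions $\chi\mapsto(-1)^{\chi(\sigma)}$ are orthonormal, so $\sum_\sigma c_v(\sigma)^2\leqslant1$.

Label each $u$ by $\ell_u$. Label each $v$ randomly, using $\sigma$ with probability at least $c_v(\sigma)^2$. The expected fraction of satisfied edges is at most $\gamma$, and hence $\mathbb E_{uv}\,c_v(\pi_{uv}(\ell_u))^2\leqslant\gamma$. By the Cauchy–Schwarz inequality,
$$
\mathbb E_u\,p(u)=\mathbb E\,\psi_0+\mathbb E_{uv}\,c_v(\pi_{uv}(\ell_u))\geqslant\delta/2-\sqrt\gamma=\delta/4.
$$

By Chebyshev's inequality, $\frac1n\sum_ip(u_i)\geqslant\delta/8$ except with probability at most $64/(n\delta^2)\leqslant\delta/2$. Fix such vertices $u_1,\dots,u_n$, and fix any labels $\ell_1,\dots,\ell_n$. The $m$ events $(x_{s_j}(q),a(s_j))\in L_j$ are then independent. Their probabilities sum to
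$$\frac mn\sum_{i=1}^np(u_i,\ell_i)\geqslant m\delta/8.$$
The probability that none of them occurs is at most $e^{-m\delta/8}$.

Take a union bound over the labels. The fraction of questions with an answer that avoids all the sets $L_j$ is at most $\delta/2+|\Sigma|^ne^{-m\delta/8}<\delta$. □

## B Proofs of the geometric and combinatorial claims for Theorem 1

*Proof of Claim 1.* Choose integers $K\geqslant100/\delta$ and $n\geqslant224\cdot4^{K^2}/\delta$, and let $L=4N$. The container is a product of $nK^2$ *planes* $[5L]^2$, so $D=2nK^2$. Arrange the planes in $n$ arrays of size $K\times K$. The words *row* and *column* refer to these arrays. For $x\in[5L]$, let $\bar x=5L+1-x$ be its mirror image.

**The types.** Call $(2L,3L]^2$ the *central square* of a plane. Its complement is tiled by the four *pinwheel rectangles*
$$
(0,2L]\times(0,3L],\quad (2L,5L]\times(0,2L],\quad (3L,5L]\times(2L,5L],\quad (0,3L]\times(3L,5L].
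$$

Fix a plane $u$, called the *owner*, and an index $\lambda\in[N]$. Put $w=2L+\lambda$, so that $8N<w\leqslant9N$. Form boxes by choosing one of the following rectangles in every plane $v$.

| Position of $v$ | Allowed rectangles | Number |
|---|---|---|
| $v=u$ | the *needle* $\{w\}\times(2L,3L]$ | 1 |
| elsewhere in the row of $u$ | $[1,w-1]\times[5L]$ and $[\bar w+1,5L]\times[5L]$ | 2 |
| elsewhere in the column of $u$ | $[w+1,5L]\times[5L]$ | 1 |
| elsewhere in the array of $u$ | $[5L]\times(0,2L]$ and $[5L]\times(3L,5L]$ | 2 |
| in another array | the pinwheel rectangles | 4 |

For each pair $(u,\lambda)$ this gives $H=2^{K(K-1)}4^{(n-1)K^2}$ boxes. Let $h=nK^2H$. The types $b(\varphi,\lambda)$, $\varphi\in[h]$, have the side lengths of the $h$ boxes with index $\lambda$. Part (c) is clear.

**Part (a).** We show that the boxes just defined are disjoint.

Boxes with the same owner and index use disjoint rectangles in some plane. Boxes with the same owner and different indices have disjoint needles.

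Now take boxes with different owners $u,u'$ and indices $\lambda\leqslant\lambda'$. If the owners share a row, the first box avoids the needle of the second in plane $u'$. If they share a column, the second box avoids the needle of the first in plane $u$. In all other cases, the first box avoids the central square of plane $u'$, which contains the needle of the second.

**Part (b).** We now allow arbitrary translations. We use four kinds of probability distribution on a plane.

To define the first, $\nu$, divide the plane into $25$ squares of side $L$. Give them the following masses, spread uniformly over their cells:
$$
\frac1{28}\begin{pmatrix}1&1&1&1&1\\1&1&2&1&1\\1&2&0&2&1\\1&1&2&1&1\\1&1&1&1&1\end{pmatrix}.
$$
Every $2\times3$ or $3\times2$ block of consecutive entries has mass at least $7/28$. Between aligned positions, the mass of a translated $2L\times3L$ or $3L\times2L$ rectangle is obtained by bilinear interpolation. Every such rectangle therefore has $\nu$-mass at least $1/4$.

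The other distributions are the following.

- $\sigma$ is uniform on $\{2L,4L\}^2$. It gives mass at least $1/2$ to every translate of a rectangle in the second or fourth line of the table. Indeed, such a rectangle is full in one direction and has length at least $2L$ in the other.
- $\sigma'$ is uniform on $\{10N\}\times\{2L,4L\}$. It gives mass $1$ to every translate of the rectangle in the third line, whose width exceeds $10N$. It gives mass at least $1/2$ to every translate of a rectangle in the fourth line.
- For $C\subseteq[5L]$, the distribution $\mu_C$ is uniform on $C\times[5L]$. If $|C|\leqslant2$, it gives mass at least $1/10$ to every translate of a needle whose horizontal coordinate lies in $C$.

Consider any box $R$ whose type has owner $u$ and index $\lambda$. Let $x$ be the horizontal coordinate of its needle, and let $x^*=\min(x,\bar x)$.

In each of the first three cases below, we specify a product distribution on the container. It equals $\nu$ in all planes outside the array of $u$. It gives the needle of $R$ mass at least $1/10$. In every other plane, it gives the rectangle of $R$ mass at least the reciprocal of the number in the table. It therefore gives $R$ mass at least $1/(10H)$.

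*Case 1: $x^*=w$.* Use $\mu_{\{w,\bar w\}}$ in $u$, use $\sigma$ in the rest of its row, and use $\sigma'$ in the rest of its array. Let $y_\lambda$ be $10H$ times the sum of these distributions over all owners. Then $|y_\lambda|=10h$ and $y_\lambda(R)\geqslant1$.

*Case 2: $2L<x^*<w$.* Put $p=x^*$. Use $\mu_{\{p,\bar p\}}$ in the whole row of $u$, and $\sigma'$ in the rest of the array.

Deleting $p$ and $\bar p$ from $[5L]$ leaves three intervals, each of length less than $p$. Every interval of length $w-1\geqslant p$ therefore contains $p$ or $\bar p$. This gives the required mass $1/2$ in the other planes of the row.

The distribution depends only on the row and on $p\in(2L,2L+N]$. At most $nKN$ distributions arise in this case.

*Case 3: $x^*>w$.* Use $\mu_{\{x\}}$ in the whole column of $u$, and $\sigma$ in the rest of the array.

Every interval of length $5L-w$ in $[5L]$ contains $[w+1,5L-w]$, and hence contains $x$. This gives the required mass $1$ in the other planes of the column.

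The distribution depends only on the column and on $x\in(2L,3L]$. At most $4nKN$ distributions arise in this case.

*Case 4: $x^*\leqslant2L$.* Use $\nu$ in every plane. The needle avoids the central square, so it has mass at least $1/(28L)$. Every other rectangle of $R$ contains a $2L\times3L$ or $3L\times2L$ rectangle. Hence $R$ has mass at least $4^{-nK^2}/(28L)$. This single distribution serves all owners and all indices.

Let $y_0$ be $10H$ times the sum of the distinct distributions from Cases 2 and 3, plus $28L\cdot4^{nK^2}$ times the distribution from Case 4. Then $y_0(R)\geqslant1$ in Cases 2, 3 and 4. Since $4^{nK^2}\leqslant4^{K^2}H$, we obtain
$$
|y_0|\leqslant50HnKN+112\cdot4^{K^2}HN
=\Big(\frac{50}K+\frac{112\cdot4^{K^2}}{nK^2}\Big)hN\leqslant\delta hN. \qquad\square
$$

*Proof of Claim 3.* Part (a) follows the argument of [7]. Consider the matrix over $\mathbb F_3$, indexed by $Y\times Y$, with entries
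$$
C(x,x')=\prod_{i=1}^n(x'_i-x_i+1).
$$
An entry is nonzero exactly when $x\Rightarrow x'$, and all diagonal entries equal $1$. Every column is a multilinear polynomial in $x$, so the rank is at most $2^n$. If there were no pair $x>x'$ with $x\Rightarrow x'$, the matrix would be triangular and would have rank $|Y|>2^n$.

For (b), suppose that no such configuration exists. For $g\in Y$ and $j\in[n]$, consider the strings $f\in Y$ that satisfy $f>g$ and $f\Rightarrow g$ and first differ from $g$ in position $j$. Let $N_j(g)$ be the set of their symbols $f_j$. By assumption, $|N_j(g)|\leqslant m-1$.

Mark every string over $\Phi$ of length between $1$ and $n$ independently with probability $1/m$. Keep $g\in Y$ if both of the following hold:

- all $n$ nonempty prefixes of $g$ are marked;
- no string $(g_1,\dots,g_{j-1},s)$ with $j\in[n]$ and $s\in N_j(g)$ is marked.

The strings in these conditions are distinct, so $g$ is kept with probability at least
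$$
\Big(\tfrac1m\big(1-\tfrac1m\big)^{m-1}\Big)^n\geqslant(em)^{-n}.
$$
For some marking, more than $2^{kn}$ strings are therefore kept. By (a), two kept strings satisfy $f>g$ and $f\Rightarrow g$. Let $j$ be the first position in which they differ. The string $(g_1,\dots,g_{j-1},f_j)$ is marked because $f$ is kept, and is unmarked because $g$ is kept. This is a contradiction. □
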